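# Dynamic Service Fee Pricing under Noisy Purchases: Patience as an Amplifier and a Critical Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform sets service fees for $T$ rounds against a buyer with discount factor $\gamma$. For linear curves with supply noise $\sigma_S$, Ai, Simchi-Levi and Zhu obtained regret $\widetilde O(\sqrt T\wedge\sigma_S^{-2})$ and proved it optimal at $\gamma=0$. We determine the dependence on $\gamma$ in a bounded version of their model. In this version $\gamma$ is known, and purchases carry Gaussian noise of known variance that the buyer cannot foresee. Regret is lost revenue if the buyer can only withhold demand. If she can also overbuy, deviations in both directions are charged.

We find an explicit critical discount factor $\gamma_c\in(0,1)$. Up to logarithmic factors, the minimax regret at fixed $\gamma<1$ is $\Psi\wedge\sigma_S^{-2}$. Without private demand shocks, $\Psi$ has order $\sqrt T$ below $\gamma_c$, order $T^{1/4}$ at $\gamma_c$, and order $1$ above $\gamma_c$. Private shocks of size $\nu$ change these orders to $\sqrt T$, $T^{1/4}+\nu^{2/3}\sqrt T$ and $1+\nu\sqrt T$. The bounds match throughout the critical window. When $\nu=0$, they match uniformly over $\gamma\in[0,1)$, with an additive term $1/(1-\gamma)$. The optimal policy deliberately induces misreports, which magnify small differences in demand.

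## 1 Introduction

A platform that learns demand from transactions gives its customers a reason to distort them. The usual remedy is to react slowly, so that a discounting buyer behaves almost myopically [1, 5, 6]. The best possible outcome of this approach is the regret of the myopic problem.

For service fees, Ai, Simchi-Levi and Zhu [1] showed that this regret is $\widetilde\Theta(\sqrt T\wedge\sigma_S^{-2})$. They left the dependence on $\gamma$ open and conjectured an unavoidable cost of order $1/(1-\gamma)$. We study this question when the buyer controls her purchases only up to noise. Patience does have the conjectured cost, but it can also remove almost the whole cost of learning.

**Example 1.1.** A ride-hailing platform tells a corporate customer that its booking fee will be waived for a while if today's volume falls outside a band centered at $c$. The customer controls its expected volume, but not the realized volume. A weak offer moves the expected volume slightly toward the nearer edge of the band. A strong offer makes the center unstable: the customer moves a fixed distance up or down, depending on which side of $c$ its true demand lies. An arbitrarily small difference between demand and $c$ then becomes visible through the noise.

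Three issues stand between this example and a regret characterization.

1. *Incentives are limited.* The platform can only pay with future fee reductions, which the buyer discounts.
2. *The response must be decoded.* It depends on unknown parameters and private shocks, and the buyer knows how it will be used.
3. *Lower bounds must cover every incentive scheme.* The distribution of each observation depends on the entire continuation game. A bound for myopic buyers does not transfer.

Our contributions are as follows.

- **A phase transition in patience.** For fixed $\gamma<1$ in the model of Section 2, the minimax regret is $\widetilde\Theta(\Psi\wedge\sigma_S^{-2})$, where $\Psi$ has the order shown below. The threshold $\gamma_c$ is given in closed form in (4).

| | $\gamma<\gamma_c$ | $\gamma=\gamma_c$ | $\gamma>\gamma_c$ |
|---|---|---|---|
| No private shocks | $\sqrt T$ | $T^{1/4}$ | $1$ |
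| Private shocks of size $\nu$ | $\sqrt T$ | $T^{1/4}+\nu^{2/3}\sqrt T$ | $1+\nu\sqrt T$ |

- **Misreports as a measuring device.** A policy based on Example 1.1 attains these rates (Theorem 3.1). No policy that keeps the buyer truthful can improve on $\sqrt T\wedge\sigma_S^{-2}$.
- **Lower bounds against far-sighted buyers.** No other incentive scheme improves the threshold or the rates (Theorem 4.2). In particular, for fixed $\nu>0$, the rate of [1] is optimal at every fixed $\gamma<1$. We also prove the conjectured $\Omega(T\wedge\frac1{1-\gamma})$ bound in our model (Theorem 4.1).

### 1.1 Related Work

**Pricing with strategic buyers.** Our market and benchmark come from [1]. Amin et al. [2] proved an $\Omega(1/(1-\gamma))$ bound for posted prices, and Theorem 4.1 adapts their imitation argument. Haghtalab et al. [6] use delayed feedback to obtain $\widetilde O(\sqrt T+1/(1-\gamma))$ regret for stochastic demand. We borrow their delays. Zuo [12] obtains $\Theta(1/(1-\gamma))$ with menus, for a fixed valuation and perfectly observed choices. In that setting a myopic buyer already permits constant regret.

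**Demand learning.** The $\sqrt T$ barrier comes from demand curves that cross at an optimal price [1, 3, 8]. We use the same pair of instances. The new task is to bound what the buyer's strategic response reveals about them.

**Hidden actions and amplification.** Mirrlees [9] showed that an agent's problem under moral hazard can be nonconcave. Amplification near a bifurcation, including the cube-root response at the critical point, is known in physics [4, 11]. The smoothing of best responses by private shocks goes back to Harsanyi [7]. We are not aware of earlier work in which these effects determine a minimax regret.

**Notations.** We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\operatorname{osc}f=\sup f-\inf f$. The standard normal density is $\varphi$. Positive constants $C$ and $c_0$ may change between occurrences. They, and the constants in $\asymp$, depend only on the fixed bounds in Assumptions 2.1 and 2.2 unless stated otherwise. Tildes hide powers of $\log T$.

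## 2 Model and Assumptions

**Information structure.** Each round has three steps.

1. The supply shock $\epsilon_t$ becomes public, and the platform posts a fee $a_t\in[0,\bar a]$.
2. The buyer sees a private shock $\zeta_t$ and chooses an intended quantity $q_t$.
3. Noise $\xi_t$ is drawn, and the traded quantity $Q_t=q_t+\xi_t$ becomes public.

**Assumption 2.1.** Supply and demand are
$$P_{St}(Q)=\alpha_0+\alpha_1Q+\epsilon_t,\qquad P_{Dt}(Q)=\beta_0+\beta_1Q+M(\zeta_t+\xi_t),$$
where $M=\alpha_1-\beta_1$. The three shock sequences are independent, and each is i.i.d. with mean zero. We have $|\epsilon_t|\le\bar\epsilon$, $\operatorname{Var}\epsilon_t=\sigma_S^2$ and $\xi_t\sim\mathcal N(0,1)$. Also $\zeta_t=\nu U_t$, where $0\le\nu\le\bar\nu$ and $U_t$ has a density on $[-1,1]$ bounded by $\bar f$.

Put $v=\beta_0-\alpha_0$ and $\theta=(v,M)$. The platform knows every parameter except $\theta$. Write
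$$x_t=a_t+\epsilon_t,\qquad m(x)=\frac{v-x}{M},\qquad w_t=m(x_t)+\zeta_t,\qquad z_t=q_t-w_t .$$
Thus $w_t$ is the truthful intended quantity and $z_t$ is the misreport. Choosing $z_t$ amounts to shifting the demand curve by $Mz_t$. The equilibrium price $P_{St}(Q_t)+a_t$ carries no further information. Define
$$k(\theta)=\frac{\bar a(2v-\bar a)}{\sqrt{2\pi e}\,M^2}.$$

**Assumption 2.2.** The parameter lies in $\Theta=[v_-,v_+]\times[M_-,M_+]$, where $0<v_-<v_+$, $0<M_-<M_+$ and
$$(v_++\bar\epsilon)/2\le\bar a\le v_--\bar\epsilon .$$
The buyer chooses $q_t\in\mathcal Q(w_t)$. Either $\mathcal Q(w)=[q_-,w]$ (*withholding only*) or $\mathcal Q(w)=[q_-,q_+]$ (*two-sided*). Every possible $w_t$ lies in $[q_-,q_+]$, at distance at least $2k^*/k_*$ from both endpoints. Here $k_*=\min_\Theta k=k(v_-,M_+)$ and $k^*=\max_\Theta k$.

For example, $v\in[10,11]$, $M\in[1,1.1]$, $\bar a=6$, $\bar\epsilon=0.5$, $\bar\nu=0.1$ and $[q_-,q_+]=[0,15]$ satisfy the assumption.

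**Utility-maximizing buyer.** The platform commits to a policy, which draws each fee from a distribution determined by the public history. That history may include public coin tosses. Private randomization is covered by conditioning on the public history.

As in [1], the buyer's surplus is
$$\int_0^{Q_t}(P_{Dt}-P_{St}-a_t)\,dQ=\frac M2\big[(w_t+\xi_t)^2-z_t^2\big].$$
She knows $\theta$ and the policy. Up to a constant, she therefore maximizes
$$\mathbb E\sum_{t=1}^T\gamma^{t-1}\Big[\frac{(v-x_t)^2}{2M}-\frac M2z_t^2\Big],\qquad \gamma\in[0,1). \tag{1}$$

Let $V_{t+1}$ be her optimal continuation value after round $t$, viewed as a function of $Q_t$ with the earlier history fixed. In round $t$ she solves
$$\max_{q\in\mathcal Q(w_t)}\ -\tfrac12(q-w_t)^2+G(q),\qquad G(q)=\frac\gamma M\,\mathbb E\,V_{t+1}(q+\xi). \tag{2}$$
The function $G$ is smooth, so a maximizer exists. She may break ties by any measurable rule depending on the public history and $\zeta_t$. All our bounds hold for every such rule.

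**Performance metric.** The best fee against a truthful buyer is $a_t^*=(v-\epsilon_t)/2$. Relative to it, the expected revenue loss in round $t$ is $(a_t-a_t^*)^2/M-a_tz_t$. We define
$$\operatorname{Regret}_\theta(T)=\mathbb E\sum_{t=1}^T\Big[\frac{(a_t-a_t^*)^2}{M}+a_t|z_t|\Big],\qquad R^*=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\operatorname{Regret}_\theta(T). \tag{3}$$
Under withholding only, this is exactly the revenue regret of [1]. In the two-sided case it also charges for overbuying, as the upper-bound proofs in [1] do. Our two-sided lower bounds concern (3), not the signed revenue difference.

**Remarks on the model.**

1. *Timing.* In [1], the buyer may see the whole demand shock before acting. Here she sees $\zeta_t$ but not $\xi_t$. This is essential to our results.
2. *Knowledge.* The noise level is known in quantity units, as in the lower-bound instances of [1], and its value $1$ fixes those units. Unlike the policies of [1], ours uses $\gamma$.

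## 3 Regret Upper Bounds: Patience as an Amplifier

Define the effective horizon, the critical discount factor and the signed distance from criticality:
$$H=\frac1{1-\gamma},\qquad \gamma_c=\frac1{1+k_*},\qquad \tau=1\wedge(k_*\gamma H-1)=1\wedge\frac{\gamma-\gamma_c}{\gamma_c(1-\gamma)} . \tag{4}$$
Note that $\tau\in[-1,1]$. With $r=\nu^{2/3}+T^{-1/4}$, put
$$\Psi=\begin{cases}(r+|\tau|)\sqrt T,&\tau\le r,\\[2pt] 1/\tau+\nu\sqrt{T/\tau},&\tau>r.\end{cases} \tag{5}$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $T\ge1$ and $\gamma\in[0,1)$,*
$$R^*\le C\Big[T\wedge\Big(\big(H+(\Psi\wedge\sigma_S^{-2})\big)\log^4(2T)\Big)\Big].$$

### 3.1 The Amplifier

Suppose the buyer is rewarded when $|Q_t-c|>1$. Measuring quantities from $c$, and ignoring the bounds $q_\pm$, problem (2) becomes
$$\max_y\ -\tfrac12(y-w)^2+\lambda F(y),\qquad F(y)=\frac{\mathbb P(|y+\xi|>1)}{2\varphi(1)}. \tag{6}$$
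Here $\lambda$ measures the reward. The maximum is over $y\le w$ under withholding only, and over $\mathbb R$ otherwise.

Differentiation gives $F'(y)=e^{-y^2/2}\sinh y=y-y^3/3+O(y^5)$. Near zero, the first-order condition is thus approximately $(1-\lambda)y+\lambda y^3/3=w$, and its linear term vanishes at $\lambda=1$. This motivates defining $\omega(\eta)$, for $\eta>0$, as the positive root of
$$\omega^3-\tau\omega=\eta .$$
From now on,
$$\delta=\sqrt{\Psi/T},\qquad \eta=\nu+\delta .$$

**Lemma 3.2.** *Let $1+\tau\le\lambda\le2k^*/k_*$, and let $y(w)$ be any selection of maximizers of (6). Then $y$ is nondecreasing and $|y(w)-w|\le\lambda$. Moreover, there is $w^*\in[-\lambda,\lambda]$ such that*
$$y(w^*-\eta)\le-\kappa,\qquad y(w^*+\eta)\ge0,$$
*where $\kappa=c_0\,\omega(\eta)$ does not depend on $\lambda$.*

The lemma suggests the rates. When $\nu=0$, about $\omega(\delta)^{-2}$ observations locate demand to precision $\delta$. Pricing with that error then costs $\delta^2T$. Below, at and above criticality, $\omega(\delta)$ has order $\delta$, $\delta^{1/3}$ and $1$. Balancing the two costs gives $\sqrt T$, $T^{1/4}$ and $1$.

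### 3.2 The Policy

Set $D=\lceil4H\log T\rceil$. Let $L=D$ if $k_*\gamma H\le4$, and $L=\lceil4/k_*\rceil$ otherwise. Let $p$ be the largest number in $[0,1]$ with
$$p\,k_*(\gamma+\dots+\gamma^L)\le1+\tau.$$
Put $\iota=\kappa\delta/(8\eta)$ and $N=\lceil C\iota^{-2}\log T\rceil$, with $C$ large. Finally, set $x^0=\bar\epsilon$ and $x^1=\bar a-\bar\epsilon$. Assumption 2.2 gives $x^0<x^1$.

---

**Algorithm 1** $\texttt{Test}(x,c)$

1. Repeat the following $N$ times.
   - Post $a_t=x-\epsilon_t$ and record $Q_t-c$. Call this round a *probe*.
   - If $|Q_t-c|>1$ and a public coin of bias $p$ shows heads, post fee $0$ for $L$ rounds. Otherwise post $\bar a$ for $L$ rounds.
2. Post $\bar a$ for $D$ rounds.
3. Return the average of the $N$ records.

---

**Algorithm 2** $\texttt{Slope}$

1. Publicly draw $\lceil8\log T\rceil$ independent levels $\ell$, uniform on $[-3\kappa/4,-\kappa/4]$.
2. For each level and each $x\in\{x^0,x^1\}$, bisect $[-B,B]$ for $\lceil\log_2T\rceil$ steps, where $B$ is a large constant. At midpoint $c$, keep the upper half if $\texttt{Test}(x,c)\ge\ell$, and the lower half otherwise. Let $\widehat c_\ell(x)$ be the final lower endpoint.
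3. Return a median over $\ell$ of $\dfrac{\widehat c_\ell(x^0)-\widehat c_\ell(x^1)}{x^1-x^0}$.

---

**Algorithm 3** $\texttt{Price}$

1. If $\Psi\le\sigma_S^{-2}$, run $\texttt{Slope}$ and call its output $\widehat g$.
2. In each remaining round $t$, use the $n$ rounds of this step that are no later than $t-D-1$.
   - If $\Psi>\sigma_S^{-2}$, set $\widehat g=-\frac{2}{n\sigma_S^2}\sum_i\epsilon_iQ_i$.
   - Clip $\widehat g$ to $[1/M_+,1/M_-]$.
   - Let $\widehat v$ be $\frac1n\sum_i(x_i+Q_i/\widehat g)$, clipped to $[v_-,v_+]$. If $n=0$, simply take $\widehat v=v_-$.
   - Post $a_t=(\widehat v-\epsilon_t)/2$.

---

Each bisection finds $m(x)$ up to an unknown offset caused by the buyer's response. The offset is the same at $x^0$ and $x^1$, so differencing leaves the slope $g=1/M$. Random levels avoid the flat parts of the response curve. When supply noise is the better instrument, Algorithm 3 uses it instead, following [1]. The proofs are in Appendix B.

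## 4 Regret Lower Bounds: Phase Transition

The first bound is the cost of patience.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, $R^*\ge c_0(T\wedge H)$ for every $T\ge1$ and $\gamma\in[0,1)$.*

The second shows that no policy amplifies substantially better than Algorithm 1.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for each $\bar\gamma<1$ there is $c_{\bar\gamma}>0$ such that*
$$R^*\ge c_{\bar\gamma}\,(\Psi\wedge\sigma_S^{-2})$$
*for all $T\ge1$ and $\gamma\le\bar\gamma$, uniformly in $\sigma_S$ and $\nu$.*

The proof has two main parts. First, every policy satisfies $G''\le k(\theta)\gamma H$, and $G''$ cannot stay near this bound over a long interval. This limits the response in any one round to order $\omega$. Second, we charge the information in each round to nearby regret. This requires showing that two buyer types have almost the same continuation value whenever pricing is nearly optimal. Appendix C gives the details.

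**Corollary 4.3.** *Under Assumptions 2.1 and 2.2,*
$$R^*=\widetilde\Theta\Big(T\wedge\Big[\frac1{1-\gamma}+(\Psi\wedge\sigma_S^{-2})\Big]\Big).$$
*This holds uniformly over $\gamma\le\bar\gamma$ for each $\bar\gamma<1$. When $\nu=0$, it holds uniformly over $\gamma\in[0,1)$.*

*Proof.* The first claim combines the three theorems. For the second, use Theorem 4.2 up to the discount factor at which $k_*\gamma H=2$. Beyond that point, $\tau=1$ and $\Psi\le2$, so Theorem 4.1 suffices. $\square$

Evaluating (5) at fixed $\gamma$ gives the table in Section 1. The transition occurs in a window of width of order $\nu^{2/3}+T^{-1/4}$ around $\gamma_c$.

The improved rates require misreports. Suppose a policy keeps the buyer truthful for every $\theta$. Its regret is then the same as against a myopic buyer, so Theorem 4.2 at $\gamma=0$ bounds it below by $\Omega(\sqrt T\wedge\sigma_S^{-2})$.

## 5 Conclusion

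When purchases are noisy and private shocks are small, patience can replace supply randomness as an aid to learning. Without private shocks or supply noise, the minimax regret falls from order $\sqrt T$ to polylogarithmic as $\gamma$ crosses $\gamma_c$. It then rises again like $1/(1-\gamma)$.

Two questions remain. For $\nu>0$, our bounds need not match when $\gamma\to1$ with $T$. We also do not know whether the rates in the critical window can be attained without knowing $\gamma$.

## A Useful Facts

The regret of one round is at most $C$. It also satisfies
$$\frac{(a_t-a_t^*)^2}{M}+a_t|z_t|\ \ge\ c_0\big[(a_t-a_t^*)^2+z_t^2\big]. \tag{7}$$
Indeed, $z_t$ is bounded and $a_t^*\ge\bar a/2$, so either $a_t\ge\bar a/4$ or $|a_t-a_t^*|\ge\bar a/4$.

For nondecreasing $f$, cancelling the overlap of two integrals gives
$$\int_a^b[f(s+h)-f(s-h)]\,ds\le2h\,[f(b+h)-f(a-h)]. \tag{8}$$

**Lemma A.1 (rates).** *The function $\omega(s)$ is increasing and $\omega(s)/s$ is decreasing. Moreover,*
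$$\omega(s)\asymp\frac{s}{|\tau|+s^{2/3}}\ \text{ if }\tau\le0,\qquad \omega(s)\asymp\sqrt\tau+s^{1/3}\ \text{ if }\tau>0,$$
*and*
$$1\le\Psi\le C\sqrt T,\qquad \eta\le C\omega(\eta),\qquad \frac{\delta\,\omega(\eta)}{\eta}\asymp\Psi^{-1/2}. \tag{9}$$

*Proof.* The monotonicity claims follow from $s/\omega=\omega^2-\tau>0$. The two estimates of $\omega$ follow by comparing the terms of $\omega^3-\tau\omega=s$. The bounds on $\Psi$ follow from (5). They give $\eta\le C$, and hence $\eta\le C\omega(\eta)$.

The last claim is equivalent to $\eta/\omega(\eta)\asymp\Psi/\sqrt T$.

If $\tau\le r$, then $\delta^{2/3}=(r+|\tau|)^{1/3}(T^{-1/4})^{2/3}$ lies between $T^{-1/4}$ and $r+|\tau|$. So $c_0r\le\eta^{2/3}\le C(r+|\tau|)$. For either sign of $\tau$, this gives $\eta/\omega(\eta)\asymp r+|\tau|$.

If $\tau>r$, put $\delta_1=(\tau T)^{-1/2}$. Then $\delta^2=\delta_1(\delta_1+\nu)$, so $\eta\asymp\delta_1+\nu\le2\tau^{3/2}$. Hence $\eta/\omega(\eta)\asymp(\delta_1+\nu)/\sqrt\tau=\Psi/\sqrt T$. $\square$

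**Lemma A.2 (stakes).** *The following hold under every policy.*

*(a) $G(q)=\mathbb E\,W(q+\xi)$ for a function $W$ with $2\varphi(1)\operatorname{osc}W\le k(\theta)\gamma H$.*

*(b) Let $G^\circ$ be the round-$t$ function in (2) for the game stopped after a fixed round $t'\ge t+D$. Then $\sup|G'-G^{\circ\prime}|\le C\gamma^DH$.*

*Proof.* The buyer's continuation value is at most her payoff from truthful play at fee $0$. It is at least her payoff from truthful play at fee $\bar a$, because $v-\epsilon_t-\bar a\ge0$. The expected difference per round is
$$S=\mathbb E\,\frac{(v-\epsilon_t)^2-(v-\epsilon_t-\bar a)^2}{2M}=\frac{\bar a(2v-\bar a)}{2M}.$$
So each $V_t$ takes values in a fixed interval of length $SH$. Since $2\varphi(1)S/M=k(\theta)$, part (a) follows with $W=\gamma V_{t+1}/M$.

Apply the same bound to $V_{t'+1}$. The difference between $V_{t+1}$ and its counterpart in the stopped game then has oscillation at most $\gamma^DSH$. Gaussian smoothing gives (b). $\square$

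**Lemma A.3 (best responses).**

*(a) Let $q$ solve (2) for $(G,w)$, and let $\widetilde q$ solve it for $(\widetilde G,\widetilde w)$. If $\widetilde w-w>\sup|G'-\widetilde G'|$, then $\widetilde q\ge q$. The same holds for the feasible sets of (6).*

*(b) Every solution of (2) satisfies $q=\Pi(w,G'(q))$, where $\Pi(w,b)$ is the projection of $w+b$ onto $\mathcal Q(w)$. The map $\Pi$ is nondecreasing and $1$-Lipschitz in each argument. In particular, $|q-w|\le|G'(q)|$.*

*Proof.* (a) Suppose $\widetilde q<q$. The endpoints of the feasible set are nondecreasing in $w$, so both points are feasible in both problems. Adding the two optimality inequalities gives
$$0\le(w-\widetilde w)(q-\widetilde q)+(G-\widetilde G)(q)-(G-\widetilde G)(\widetilde q)<0,$$
a contradiction.

(b) This is the first-order condition on an interval. Explicitly, $\Pi(w,b)=\max\{q_-,w+(b\wedge0)\}$ under withholding only. In the two-sided case, it is $w+b$ clipped to $[q_-,q_+]$. $\square$

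## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.2

The function $F$ is even, and
$$F'(y)=\frac{\varphi(1-y)-\varphi(1+y)}{2\varphi(1)}=e^{-y^2/2}\sinh y .$$
Thus $|F'|\le\sqrt e/2<0.83$. For $u\ge0$, we have
$$(u-u^3/2)_+\le F'(u)\le u,\qquad F''(u)\ge1-Cu^2 .$$
The first pair of bounds uses $u\le\sinh u\le ue^{u^2/6}$. The last uses that $F''$ is even, equals $1$ at zero, and has a bounded second derivative.

Monotonicity of $y$ follows from Lemma A.3(a). The first-order condition gives $|y(w)-w|\le\lambda$. Let $w^*=\sup\{w:y(w)<0\}$. Then $|w^*|\le\lambda$ and $y(w^*+\eta)\ge0$.

For $w<w^*$, put $u=-y(w)>0$. We claim that
$$w=\lambda F'(u)-u. \tag{10}$$
This is the first-order condition at an interior maximizer. At a boundary maximizer $y=w<0$, the derivative of the objective is $\lambda F'(w)\le0$. Optimality forces it to be zero, so (10) holds there too.

*Case $w^*\le\eta/2$.* Apply (10) at $w=w^*-\eta$. Since $\lambda\ge1+\tau$ and $0\le1+\tau\le2$,
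$$\eta/2\le u-\lambda F'(u)\le u^3-\tau u .$$
Hence $u\ge\omega(\eta/2)\ge\omega(\eta)/2$.

*Case $w^*>\eta/2$.* Choose $w$ with $\max\{\eta/2,\,w^*-\eta\}<w<w^*$. The maximizer $-u<0<w$ is interior, so $\lambda F''(u)\le1$. This gives $\tau\le\lambda-1\le Cu^2$. By (10),
$$\eta/2<(\lambda-1)u\le Cu^3 .$$
Therefore $\omega(\eta)\le C(\sqrt{\tau_+}+\eta^{1/3})\le Cu$. Monotonicity gives $y(w^*-\eta)\le-u$. $\square$

### B.2 Proof of Theorem 3.1

Every policy has regret at most $CT$. We may therefore assume that $H\le T$ and that $T$ exceeds a large constant. Then $\gamma^DH\le T^{-3}$. Put $\rho=CT^{-3}$, with $C$ large.

By (9), $\iota\asymp\Psi^{-1/2}$, so $N\le C\Psi\log T$. Also $L\le C\log T$, because $H$ is bounded when $k_*\gamma H\le4$. The duration of $\texttt{Slope}$ is deterministic and is at most
$$C\log^2T\,\big[N(L+1)+D\big]\le C(\Psi+H)\log^4T. \tag{11}$$
If $\texttt{Slope}$ is run and does not finish by round $T$, the theorem follows from (11). So assume that it finishes whenever it is run.

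**Step 1: behavior in a probe.** We first check that
$$1+\tau-4T^{-4}\le p\,k_*(\gamma+\dots+\gamma^L)\le1+\tau. \tag{12}$$
Note that $k_*(\gamma+\dots+\gamma^L)=k_*\gamma H(1-\gamma^L)$. If $k_*\gamma H\le4$, then (12) follows from $\gamma^L\le T^{-4}$. Otherwise this quantity is at least $2$: it is at least $k_*L/2$ when $\gamma^L\ge1/2$, and at least $k_*\gamma H/2$ when $\gamma^L<1/2$. So (12) holds in both cases.

Consider a probe in round $t$, and stop the game at the end of the current test. In the stopped game, $Q_t$ affects only the next $L$ fees. Quantities in those $L$ rounds are ignored. The calculation in Lemma A.2 gives
$$G^\circ(q)=\text{const}+p\,k(\theta)(\gamma+\dots+\gamma^L)\,F(q-c).$$
Let $\lambda=(1+\tau)k(\theta)/k_*$. By (12) and Lemma A.2(b),
$$\sup_q|G'(q)-\lambda F'(q-c)|\le\rho .$$

In particular, $\sup|G'|\le0.83\lambda+\rho<2k^*/k_*$. With or without the bounds $q_\pm$, every maximizer lies within $\sup|G'|$ of $w_t$. By Assumption 2.2, removing those bounds therefore leaves the maximizers unchanged.

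Fix a selection $y(\cdot)$ for (6) with this $\lambda$, and put $w=m(x)-c$. Lemma A.3(a) gives
$$y(w+\zeta_t-2\rho)\le q_t-c\le y(w+\zeta_t+2\rho). \tag{13}$$
The same function $y$ serves for every probe.

**Step 2: one bisection.** Let $Y(w)=\mathbb E\,y(w+\zeta)$. By Lemma 3.2, $Y$ is nondecreasing, $Y(w^*-2\eta)\le-\kappa$ and $Y(w^*+2\eta)\ge0$. For $s\in(-\kappa,0)$, it follows that
$$Y^{-1}(s):=\inf\{w:Y(w)\ge s\}\in[w^*-2\eta,\ w^*+2\eta].$$

Condition on the history at the start of a test. For either sign, the variables $y(w+\zeta_t\pm2\rho)+\xi_t$ in its probes are i.i.d. They are sub-Gaussian with a constant parameter. By (13) and the choice of $N$, with probability at least $1-T^{-2}$,
$$Y(w-2\rho)-\iota<\texttt{Test}(x,c)<Y(w+2\rho)+\iota .$$
This holds for all tests simultaneously with probability at least $1-C/T$. Work on that event, and define
$$c_+=m(x)-Y^{-1}(\ell-\iota)+2\rho,\qquad c_-=m(x)-Y^{-1}(\ell+\iota)-2\rho .$$
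Both lie in $[-B,B]$ when $B$ is large.

A test result of at least $\ell$ implies $c\le c_+$. A result below $\ell$ implies $c\ge c_-$. Throughout the bisection, the lower endpoint is thus at most $c_+$ and the upper endpoint is at least $c_-$. Hence $\widehat c_\ell(x)\in[c_--2B/T,\ c_+]$.

The offsets $c_\pm-m(x)$ do not depend on $x$. With $g=1/M$, we obtain
$$\big|\widehat c_\ell(x^0)-\widehat c_\ell(x^1)-g(x^1-x^0)\big|\le Y^{-1}(\ell+\iota)-Y^{-1}(\ell-\iota)+C/T .$$

**Step 3: the median.** By (8), the mean of $Y^{-1}(\ell+\iota)-Y^{-1}(\ell-\iota)$ over $\ell$ is at most
$$\frac2\kappa\cdot2\iota\cdot4\eta=2\delta.$$
This difference therefore exceeds $8\delta$ with probability at most $1/4$. By Hoeffding's inequality, it is at most $8\delta$ for more than half of the levels, except with probability $1/T$. Since $\delta^2\ge1/T$, the clipped output of $\texttt{Slope}$ satisfies
$$\mathbb E(\widehat g-g)^2\le C\delta^2=C\Psi/T. \tag{14}$$

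**Step 4: pricing.** In step 2 of Algorithm 3, the fees in rounds $t+1,\dots,t+D$ do not depend on $Q_t$ or on later quantities. Lemmas A.2(b) and A.3(b) give $|z_t|\le\rho$.

Before clipping, the estimate based on $n$ rounds satisfies
$$\widehat v-v=\Big(\frac g{\widehat g}-1\Big)\frac1n\sum_i(v-x_i)+\frac1{n\widehat g}\sum_i(z_i+\zeta_i+\xi_i).$$
Thus $\mathbb E(\widehat v-v)^2\le C[\mathbb E(\widehat g_n-g)^2+1/n]$, where $\widehat g_n$ is the slope estimate in use. The regret of this step is at most
$$C\Big[D+\log T+\sum_n\mathbb E(\widehat g_n-g)^2\Big]. \tag{15}$$
If $\Psi\le\sigma_S^{-2}$, the theorem follows from (11), (14) and (15).

Otherwise, write
$$Q_i=-g\epsilon_i/2+X_i+z_i,\qquad X_i=g(v-\widehat v_i/2)+\zeta_i+\xi_i,$$
where $\widehat v_i$ is determined before round $i$. Before clipping,
$$\widehat g_n-g=\frac1{n\sigma_S^2}\sum_i\big[g(\epsilon_i^2-\sigma_S^2)-2\epsilon_iX_i-2\epsilon_iz_i\big].$$
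The first two terms in the bracket are martingale differences with second moments at most $C\sigma_S^2$. The third has second moment at most $4\rho^2\sigma_S^2$. Hence $\mathbb E(\widehat g_n-g)^2\le C/(n\sigma_S^2)$, and (15) is at most $C(H+\sigma_S^{-2})\log T$. $\square$

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Fix a policy and a slope $M$. Let $\theta_0=(v_-,M)$, $\theta_1=(v_+,M)$ and $d=v_+-v_-$. Write $R_i$ for the regret under $\theta_i$. Put
$$\Gamma=\sum_{t\le T}\gamma^{t-1}\ge(1-e^{-1})(T\wedge H).$$
By (7) and Cauchy–Schwarz,
$$\frac1\Gamma\sum_t\gamma^{t-1}\,\mathbb E_i\big[|a_t-a_t^*|+|z_t|\big]\le C\sqrt{R_i/\Gamma}.$$
So the optimal payoff (1) of type 1, divided by $\Gamma$, is at most
$$\frac{\mathbb E(v_+-\epsilon_t)^2}{8M}+C\sqrt{R_1/\Gamma}.$$

Type 1 can instead copy the intended quantities of type 0, since her feasible set contains that of type 0. The public history then has its law under $\theta_0$. Her misreport is that of type 0 minus $d/M$. Her payoff divided by $\Gamma$ is then at least
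$$\frac{\mathbb E(v_+-\epsilon_t+d)^2}{8M}-\frac{d^2}{2M}-C\sqrt{R_0/\Gamma}.$$
Comparing the two payoffs gives
$$C\big(\sqrt{R_0/\Gamma}+\sqrt{R_1/\Gamma}\big)\ge\frac{d(3v_--v_+)}{8M}.$$
The right side is a positive constant, because Assumption 2.2 implies $v_+\le2v_-$. $\square$

### C.2 Useful Facts for Proving Theorem 4.2

For bounded $f$, write $\overline f(y)=\mathbb Ef(y+\xi)$.

**Lemma C.1 (Gaussian mixtures).** *Let $q,q'$ be random variables in $[q_-,q_+]$, independent of $\xi$. Let $\mu,\mu'$ be the densities of $q+\xi$ and $q'+\xi$. Then*
$$\chi^2(\mu'\|\mu):=\int\frac{(\mu'-\mu)^2}{\mu}\le C\,(\mathbb E|q-q'|)^2 .$$
*Also, $|\overline f^{(j)}(y)|\le C\|f\|_{L^2(\mu)}$ for $y\in[q_-,q_+]$ and $j\le2$.*

*Proof.* Let $b=\max\{|q_-|,|q_+|\}$ and $\psi_j(s)=\sup_{|y|\le b}|\varphi^{(j)}(s-y)|$. Since $\mu(s)\ge\varphi(|s|+b)$, we have $\int\psi_j^2/\mu\le C$. The first claim follows from $|\mu'-\mu|\le\psi_1\,\mathbb E|q-q'|$. The second follows from Cauchy–Schwarz. $\square$

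**Lemma C.2 (limit of amplification).** *Let $G=\overline W$ and $\lambda=2\varphi(1)\operatorname{osc}W$, and fix $K\ge1$. Suppose that $\tau=1$ or $\lambda\le1+\tau+K\eta$. Let $q,q'$ solve (2) at points $w,w'\in[q_-,q_+]$ with $w<w'\le w+K\eta$. Then*
$$0\le q'-q\le C_K\,\omega(\eta).$$

*Proof.* Put $u=(q'-q)/2$. It is bounded, and it is nonnegative by Lemma A.3(a). If $\tau=1$, then $\omega\ge1$ and the claim follows. Assume the other hypothesis.

Recall that $\varphi''(s)=(s^2-1)\varphi(s)$ and $\|\varphi''\|_1=4\varphi(1)$. Let $0<y\le1$ and $|s-1|\le y/2$. Then $\varphi''(s-y)\le-c_0y$ and $\varphi''(s+y)\ge c_0y$. These opposite signs cancel on an interval of length $y$, so
$$\|\varphi''(\cdot-y)+\varphi''(\cdot+y)\|_1\le8\varphi(1)-c_0y^2 .$$
For $y>1$, the same norm is at most $8\varphi(1)$.

Center $W$ so that $|W|\le\lambda/(4\varphi(1))$. Since $u$ is bounded, we get
$$G'(q')-G'(q)=\int_0^u\big[G''(q+u+y)+G''(q+u-y)\big]\,dy\le\lambda(2u-c_0u^3).$$
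Decrease $c_0$ so that the right side is nonnegative. Lemma A.3(b) now yields
$$2u\le K\eta+\lambda(2u-c_0u^3).$$

If $\lambda\le1/2$, then $u\le K\eta\le C_K\omega(\eta)$. Otherwise, rearranging and using $\lambda-1\le\tau+K\eta$ gives $c_0u^3-\tau u\le C_K\eta$. Write $u=b\,\omega(\eta)$. If $c_0b^2\ge1$, the left side is at least $b(\omega^3-\tau\omega)=b\eta$. Thus $b\le C_K$ in either case. $\square$

### C.3 Proof of Theorem 4.2

In this proof, constants may depend on $\bar\gamma$. Let $\Phi=\Psi\wedge\sigma_S^{-2}$. By Theorem 4.1, we may assume that $\Phi$ exceeds a large constant. Put $d=\sqrt{\Phi/T}$. By (9), $d\le\delta\le C\Psi^{-1/2}$, so these quantities are as small as needed. Define two points of $\Theta$:
$$\theta_0=(v_0,M_0)=(v_-,\,M_+-d),\qquad \theta_1=(v_1,M_1)=(v_0+d\bar q,\,M_+),\qquad \bar q=\frac{v_0}{2M_0}.$$

Fix a policy. Let $\mathbb P_i$ be the law of the public history under $\theta_i$, and let $R_i$ be the regret. Below, $a_t^*$ is the optimal fee under $\theta_0$. We may assume $R_0\le\Phi$. We will show that $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C$.

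Let $h$ be the public history just before the buyer acts in round $t$. At $h$, write $m_i$, $w_i$, $G_i$, $q_i=q_i(\zeta)$ and $z_i$ for the objects of type $i$. Direct calculation gives
$$m_0-\bar q=\frac{a_t^*-a_t-\epsilon_t/2}{M_0},\qquad m_1-m_0=-\frac d{M_1}(m_0-\bar q). \tag{16}$$
Let $\|\cdot\|$ be the $L^2(\mathbb P_0)$ norm, and let $\|\cdot\|_h$ be its version conditional on $h$.

**Step 1: normalizing payoffs.** Replace the first term of (1) by
$$\pi_0=\frac{(v_0-x_t)^2}{2M_0}-\frac{(v_0-\epsilon_t)^2}{8M_0},\qquad \pi_1=\frac{(v_1-x_t)^2}{2M_1}-\frac{(v_0-\epsilon_t)^2}{8M_0}-\frac{d\bar q^2}2 .$$
This shifts each continuation value by a constant and does not affect behavior. Moreover,
$$|\pi_0|\le C|a_t-a_t^*|,\qquad \pi_1-\pi_0=-\frac{dM_0}{2M_1}(m_0-\bar q)^2. \tag{17}$$
Let $V_t^i$ be the resulting values. They are bounded by $C$. Put
$$\Delta_t=V_t^1-V_t^0,\qquad b_t=\|V_{t+1}^0\|_h,\qquad s_t=|m_0-\bar q|+b_t+d .$$

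The value $V^0_{t+1}$ is the conditional expectation of the discounted future payoffs $\pi_0-M_0z_0^2/2$. By (7) and (17), the squared norms of these payoffs sum to at most $CR_0$. Young's convolution inequality and (16) give
$$\sum_t\|b_t\|^2\le CR_0,\qquad \sum_t\|s_t\|^2\le C(R_0+\sigma_S^2T+d^2T). \tag{18}$$

**Step 2: comparing the two types.** Define
$$J_i(q)=\pi_i-\tfrac12M_i(q-w_i)^2+\gamma\,\overline{V^i_{t+1}}(q).$$
Given the history before round $t$, the law of $(\epsilon_t,a_t,\zeta_t)$ is the same for both types. Thus $\Delta_t$ is the conditional mean of $J_1(q_1)-J_0(q_0)$.

Let $q_1'$ be the projection of $q_0$ onto $\mathcal Q(w_1)$, and let $q_0'$ be the projection of $q_1$ onto $\mathcal Q(w_0)$. Each projection moves its point by at most $|m_1-m_0|$. Optimality gives
$$J_1(q_1')-J_0(q_0)\le J_1(q_1)-J_0(q_0)\le J_1(q_1)-J_0(q_0').$$
The function $\overline{V^0_{t+1}}$ is $C$-Lipschitz. By (16) and (17), the two outer expressions therefore equal
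$$\gamma\,\overline{\Delta_{t+1}}(y)+O\Big(d\big(|m_0-\bar q|+|z_0|+|z_1|\big)\Big), \tag{19}$$
with $y=q_1'$ and $y=q_1$ respectively.

In particular, $\sup|\Delta_t|\le Cd+\gamma\sup|\Delta_{t+1}|$. Since $\Delta_{T+1}=0$,
$$\sup|\Delta_t|\le Cd,\qquad \sup|G_1'-G_0'|\le Cd. \tag{20}$$
Lemmas C.1 and A.3(b) then give, on $[q_-,q_+]$,
$$|G_i'|+|G_i''|\le C(b_t+d),\qquad |z_i|\le C(b_t+d),\qquad |G_1'-G_0'|\le C\big(\|\Delta_{t+1}\|_h+d\,b_t\big). \tag{21}$$

**Step 3: the largest possible signal.** Let $A_t=\mathbb E_\zeta|q_1-q_0|$. We claim that at every history,
$$A_t\le C\Psi^{-1/2}. \tag{22}$$

Let $K$ be a large constant. Extend $q_1(\zeta)$ to $|\zeta|\le\nu+K\delta$ by choosing any maximizer. The corresponding $w_1$ stays in $[q_-,q_+]$ because $\delta$ is small. By (16), (20) and Lemma A.3(a), both $q_0(\zeta)$ and $q_1(\zeta)$ lie between $q_1(\zeta-K\delta)$ and $q_1(\zeta+K\delta)$.

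If $\nu\le\delta$, we bound the length of this interval by monotonicity. If $\nu>\delta$, we use (8) and the density bound $\bar f/\nu$. In both cases,
$$A_t\le C\,\frac\delta\eta\,\big[q_1(\nu+K\delta)-q_1(-\nu-K\delta)\big].$$

Unless $\tau=1$, we have $k(\theta_1)\gamma H\le1+\tau+Cd$. Lemmas A.2(a) and C.2 therefore bound the bracket by $C\omega(\eta)$. Now (9) gives (22).

**Step 4: charging value differences to regret.** Both choices of $y$ in (19) satisfy $\mathbb E_\zeta|y-q_0|\le C\Psi^{-1/2}$. By Cauchy–Schwarz and Lemma C.1,
$$\big|\mathbb E_\zeta\,\overline{\Delta_{t+1}}(y)\big|\le(1+C/\Psi)^{1/2}\,\|\Delta_{t+1}\|_h .$$
Since $\Psi$ is large, $\gamma(1+C/\Psi)^{1/2}\le\gamma':=(1+\bar\gamma)/2<1$. Averaging (19) and using (21), we obtain
$$\|\Delta_t\|\le Cd\,\|s_t\|+\gamma'\|\Delta_{t+1}\| .$$
Young's inequality gives
$$\sum_t\|\Delta_t\|^2\le Cd^2\sum_t\|s_t\|^2. \tag{23}$$

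**Step 5: charging information to regret.** By (21) and the smallness of $d$, there is a constant $b_*>0$ with the following property. Whenever $b_t\le b_*$, we have $|G_1''|\le1/2$ on $[q_-,q_+]$. At such histories, Lemma A.3(b) gives
$$|q_1-q_0|\le|m_1-m_0|+\tfrac12|q_1-q_0|+|G_1'(q_0)-G_0'(q_0)| .$$
So $A_t\le C(d\,s_t+\|\Delta_{t+1}\|_h)$ there. At all other histories, (22) gives $A_t\le C\Psi^{-1/2}b_t/b_*$. Hence, always,
$$A_t^2\le C\big(d^2s_t^2+\|\Delta_{t+1}\|_h^2+b_t^2/\Psi\big).$$

Only the conditional law of $Q_t$ differs between the two types. The chain rule, the inequality $\mathrm{KL}\le\chi^2$, Lemma C.1, (18) and (23) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\sum_t\|A_t\|^2\le C\Big[\frac{R_0}{\Psi}+d^2\big(R_0+\sigma_S^2T+d^2T\big)\Big]\le C\Big[1+\Phi\sigma_S^2+\frac{\Phi^2}T\Big]\le C .$$

**Step 6: testing.** In every round, the optimal fees of the two types differ by $d\bar q/2$. Let
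$$E=\Big\{\sum_t(a_t-a_t^*)^2\ge T(d\bar q/4)^2\Big\}.$$
On $E^c$, the triangle inequality shows that the squared fee errors for type 1 sum to at least $T(d\bar q/4)^2$.

The Bretagnolle–Huber inequality [10, Chapter 2] states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $E$. Therefore
$$R_0+R_1\ge c_0\,d^2T\,\big[\mathbb P_0(E)+\mathbb P_1(E^c)\big]\ge c_0\,\Phi .\qquad\square$$
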